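# OPTIMAL RATES FOR RESPONSE SURFACE COMPUTATION WITH MONOTONE SAMPLE PATHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under common random numbers, the output of many simulations is monotone in the parameter for every stream of random numbers. For bounded outputs with this property on $[0,1]^d$, we determine the order of the smallest worst-case $L_p$ error, $1\le p<\infty$, with which the response surface can be computed from an expected number $c$ of runs. It is $c^{-1/\max(2,\,d,\,p(d-1))}$, except when $d=2$ and $p\le2$, where it is $c^{-1/2}(\log c)^{3/4}$. Independent runs, however allocated and processed, cannot improve on $c^{-1/(d+2)}$. Under the same assumptions, we also determine, up to absolute constants, the number of runs needed to reach a small mean square error at every point of an arbitrary finite design.

## 1 INTRODUCTION

Computing one expectation by simulation to accuracy $\epsilon$ takes on the order of $\epsilon^{-2}$ runs. Suppose that we want an entire response surface $\alpha(\cdot)$, and that the model is monotone in its $d$ parameters. How much more must we pay?

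Lim and Glynn (2006) proposed simulating at a set of points and applying isotonic regression. With independent simulations and one parameter, this leads to the cube root rate of Brunk (1970). In their queueing experiment, they observed that common random numbers make the output monotone by itself, so that isotonic regression has nothing to correct. They gave up common random numbers when they allocated effort unequally across the points.

This paper shows that, for such models, monotonicity should be used to decide which runs to make. Once the output is reduced to an indicator, a stream that gives the same value at two ordered points gives that value everywhere between them. We combine this observation with unequal allocation and prove that, for bounded outputs, the resulting procedures are optimal up to constant factors in every dimension and every $L_p$ norm with $p<\infty$. In $L_1$, a whole curve costs the same order as one point, and a surface with two parameters costs $\epsilon^{-2}\log^{3/2}(1/\epsilon)$. With three or more parameters the cost is $\epsilon^{-d}$, which is needed even when $\alpha$ can be evaluated without noise. Independent simulation needs at least order $\epsilon^{-d-2}$.

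Our estimators use the multilevel idea of Heinrich and Sindambiwe (1999); see also Giles (2008). Heinrich (2023) studies the complexity of parametric integration in Sobolev classes and shows that adaptivity can help there. Rosenbaum and Staum (2017) develop multilevel response surface estimators under weaker regularity conditions. Our sample paths need not be continuous, and for $d\ge2$ we show that multilevel schemes which fix each stream's design in advance lose a power of $\epsilon$ in $L_1$.

Noiseless monotone functions are treated by Papageorgiou (1993) and Kunsch (2019), and the exponent $\max(d,p(d-1))$ appears in the entropy estimates of Gao and Wellner (2007). The one-parameter problem is related to estimating a distribution function from threshold queries; see Okoroafor et al. (2023). For the role of monotonicity in variance reduction by common random numbers, see Glasserman and Yao (1992).

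Section 2 formulates the problem and states the main theorem. Section 3 gives the optimal procedure for $d\ge3$, and Section 4 deals with $d\le2$ and with unbounded outputs. Section 5 proves the lower bounds, while Section 6 treats arbitrary finite designs.

## 2 PROBLEM FORMULATION AND MAIN RESULT

Let $\preccurlyeq$ be the coordinatewise order on $R^d$. Until Section 6, $\Theta=[0,1]^d$. A *model* consists of a random element $\omega$, called a stream, and a jointly measurable output $Y(\theta,\omega)$. Its response surface is $\alpha(\theta)=EY(\theta,\omega)$. We make two assumptions.

**A1.** For every $\omega$, $Y(\cdot,\omega)$ is non-decreasing with respect to $\preccurlyeq$.

**A2.** $0\le Y\le1$.

Assumption A1 is stronger than monotonicity of $\alpha$. It holds, for instance, for the average waiting time of the first $n$ customers in a first in/first out single server queue, when $\theta$ scales the service times. Corollary 1 replaces A2 by a moment condition.

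Let $\omega_1,\omega_2,\ldots$ be independent streams. A *run* selects a pair $(\theta,j)$ and returns $Y(\theta,\omega_j)$, and the model is accessible only through runs. A *procedure* selects runs sequentially, possibly at random and in the light of earlier outputs. It then stops and returns a function $\widehat\alpha$. It has *budget* $c$ if its expected number of runs is at most $c$ for every model. No other work is counted. Put

$$e_p(c)=\inf_{\text{budget }c}\ \sup_{\text{models}}\ E\|\widehat\alpha-\alpha\|_p .$$

We write $C$ for positive constants depending only on $d$ and $p$, and $\asymp$ for equality up to such constants.

**Theorem 1** *Assume A1–A2. For $d\ge1$, $1\le p<\infty$ and $c\ge2$, we have $e_p(c)\asymp r(c)$, where*

$$r(c)=\begin{cases}c^{-1/2}(\log c)^{3/4}, & d=2\text{ and }p\le2,\\ c^{-1/\max(2,\,d,\,p(d-1))}, & \text{otherwise.}\end{cases}$$

Our estimators need not be monotone, but replacing one by a nearest monotone function at most doubles its error.

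The familiar designs do not attain these rates in general. Call a procedure a *batch procedure* if it uses each stream in a single batch of runs, whose points are chosen before any output of that stream is seen. The points may depend on the outputs of other streams.

**Proposition 1** *Assume A1–A2, and consider procedures with budget $c\ge2$.*

*(a) A batch procedure has worst-case expected $L_1$ error at least $c^{-1/(d+1)}/C$.*

*(b) This error is at least $c^{-1/(d+2)}/C$ if each stream is used for only one run, or if a fixed number of streams are all run at the same fixed points.*

Table 1 compares the resulting costs. Proposition 1 is proved in Section 5.

Table 1: Order of the Budget Needed for $L_1$ Error $\epsilon$

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Independent runs, or conventional common random numbers (lower bound) | $\epsilon^{-3}$ | $\epsilon^{-4}$ | $\epsilon^{-d-2}$ |
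| Batch procedures (lower bound) | $\epsilon^{-2}$ | $\epsilon^{-3}$ | $\epsilon^{-d-1}$ |
| All procedures (exact order) | $\epsilon^{-2}$ | $\epsilon^{-2}\log^{3/2}(1/\epsilon)$ | $\epsilon^{-d}$ |

We now set up the upper bounds. It suffices to find procedures with budget $Cc$ when $c$ is a large power of two. Attach an independent uniform variable $U_j$ on $(0,1)$ to each stream, and put

$$B_j(\theta)=I(Y(\theta,\omega_j)\ge U_j).$$

The $B_j$ are independent non-decreasing binary functions with mean $\alpha$. All our procedures work with them.

For a half-open dyadic cube $Q\subset[0,1)^d$, let $h_Q$ be its side, and let $Q^-$ and $Q^+$ be the lowest and highest corners of its closure. Stream $j$ *cuts* $Q$ if $B_j(Q^-)\ne B_j(Q^+)$. This has probability

$$o_Q=\alpha(Q^+)-\alpha(Q^-).$$

A stream that cuts $Q$ cuts every dyadic cube $R\supset Q$, and $o_Q\le o_R$. The subcubes of $R$ with side $2^{-i}h_R$ lie on at most $d2^{i(d-1)}$ diagonals in the direction $\mathbf 1=(1,\ldots,1)$. Along each diagonal the $o_Q$ telescope, so

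$$\sum_{Q\subset R,\ h_Q=2^{-i}h_R}o_Q\le d\,2^{i(d-1)}o_R. \tag{1}$$

For $\theta\in Q$, let $Q'$ be the child of $Q$ containing $\theta$, and put $\Delta_{Q,j}(\theta)=B_j(Q'^-)-B_j(Q^-)$. Set $\Delta_{Q,j}=0$ off $Q$. This binary function vanishes unless stream $j$ cuts $Q$, so its mean $\Delta_Q$ satisfies $0\le\Delta_Q\le o_Q$. By (1),

$$\alpha=\alpha(0)+\sum_Q\Delta_Q\quad\text{almost everywhere.} \tag{2}$$

## 3 SEQUENTIAL SIMULATION FOR THREE OR MORE PARAMETERS

For $d\ge3$, one procedure is optimal for all $p$. Its analysis rests on a count of the cubes for which $s_Q=o_Qh_Q^{d-1}$ is large. The count is analogous to the weak $\ell_1$ estimate of Cohen et al. (1999) for the Haar coefficients of functions of bounded variation.

**Lemma 1** *Let $d\ge2$ and $t>0$. The number $n(t)$ of dyadic cubes with $s_Q>t$ is at most $C/t$.*

**Proof** Let $\mathcal Q$ be the family of these cubes. Since $s_Q\le h_Q^{d-1}$, it is finite, and it is empty if $t\ge1$. Suppose it is non-empty, with smallest side $\delta$. Extend $\alpha$ monotonically to $R^d$ by truncating each coordinate to $[0,1]$. Define a measure $\nu$ on the lattice $\delta Z^d$ by

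$$\nu(\{z\})=\delta^{d-1}\big(\alpha(z+\delta\mathbf 1)-\alpha(z)\big).$$

Telescoping along diagonals gives $\nu([-1,2)^d)\le d3^{d-1}$.

For $Q\in\mathcal Q$ with side $h$, let $3Q=Q^-+[-h,2h)^d$. Each of the $(h/\delta)^{d-1}$ lattice points $z\in Q^-+\{-h\}\times[-h,0)^{d-1}$ satisfies $z\preccurlyeq Q^-$ and $z+2h\mathbf 1\succcurlyeq Q^+$. The points $z+i\delta\mathbf 1$, $0\le i<2h/\delta$, are all distinct and lie in $3Q$. Hence $\nu(3Q)\ge s_Q>t$.

Call $Q\in\mathcal Q$ *crowded* if $3Q$ meets $3Q'$ for some $Q'\in\mathcal Q$ with $h_{Q'}\le h_Q/64$. The uncrowded cubes whose triples contain a given point come from at most six generations, with at most $3^d$ in each. There are therefore at most $C/t$ uncrowded cubes.

If $Q$ is crowded, let $R$ be the ancestor of $Q'$ with side $h_Q$. Then $s_R>Kt$, where $K=64^{d-1}$, and $3R$ meets $3Q$. Each $R$ arises from at most $5^d\le K/2$ cubes $Q$. Consequently,

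$$t\,n(t)\le C+\tfrac12\,Kt\,n(Kt).$$

Iterating until the argument exceeds one gives $t\,n(t)\le2C$. □

Let $X_Q(N)$ be the number of streams $j\le N$ that cut $Q$, and put

$$\widehat\Delta_Q(N)=I(X_Q(N)\ge2)\,\frac1N\sum_{j\le N}\Delta_{Q,j}.$$

Write $n_Q=ch_Q^{d-1}$. Let $M_Q$ be the largest $N\in\{1,2,4,\ldots\}$ such that

$$N\,(1+X_Q(N))^{1/4}\le n_Q, \tag{3}$$

with $M_Q=1$ if there is none. Put $N_Q=\min_{R\supseteq Q}M_R$. Our estimator is

$$\widehat\alpha=\frac1c\sum_{j\le c}B_j(0)+\sum_Q\widehat\Delta_Q(N_Q),$$

truncated to $[0,1]$. It is computed as follows.

**Stream Thinning Algorithm**

1. Run streams $1,\ldots,c$ at $0$ and $\mathbf 1$, and visit the unit cube.
2. On visiting $Q$, compute $N_Q$. If $X_Q(N_Q)\le1$, do nothing further inside $Q$.
3. Otherwise, run each stream $j\le N_Q$ that cuts $Q$ at the $3^d$ corners of the children of $Q$. Compute $\widehat\Delta_Q(N_Q)$, and visit the children.

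Step 2 needs no new runs. Indeed, if $R$ is the parent of $Q$, we already know which of the first $N_R$ streams cut $Q$. Since the left-hand side of (3) increases with $N$, this determines $N_Q=\min(N_R,M_Q)$. Unvisited cubes have $X_Q(N_Q)\le1$ and contribute zero. The algorithm terminates because $N_Q=1$ once $n_Q<2$.

**Proposition 2** *Assume A1–A2, and let $d\ge3$ and $q=d/(d-1)$. The algorithm has budget $Cc$, and*

$$\big(E\|\widehat\alpha-\alpha\|_q^q\big)^{1/q}\le Cc^{-1/d}.$$

This gives the upper bound in Theorem 1 for $d\ge3$ and $p\le q$. For $p>q$, use $\|\widehat\alpha-\alpha\|_p^p\le\|\widehat\alpha-\alpha\|_q^q$.

**Proof** Cubes with $o_Q=0$ almost surely contribute neither cost nor error, and we ignore them. Put

$$\lambda_Q=cs_Q=n_Qo_Q,\qquad N_Q^*=n_Q\min(1,\lambda_Q^{-1/5}).$$

For each integer $k$, let $\mathcal C_k=\{Q:2^k<\lambda_Q\le2^{k+1}\}$. Lemma 1 gives

$$|\mathcal C_k|\le Cc2^{-k}. \tag{4}$$

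The cubes in $\mathcal C_k$ are disjoint, since passing to a parent multiplies $\lambda_Q$ by at least $2^{d-1}$.

We first bound the cost. It is at most $2c+3^d\sum_QZ_Q$, where $Z_Q=X_Q(M_Q)I(X_Q(M_Q)\ge2)$. Note that (3) holds at $N=M_Q$ whenever $Z_Q\ne0$.

If $\lambda_Q\le1$, then $Z_Q\le X(X-1)$ with $X=X_Q(\lfloor n_Q\rfloor)$, so $EZ_Q\le\lambda_Q^2$. Suppose that $\lambda_Q>1$. On $\{M_Q\le N_Q^*\}$, $Z_Q$ is at most $X_Q(\lfloor N_Q^*\rfloor)$, whose mean is at most $\lambda_Q^{4/5}$. On the complement, (3) gives $Z_Q\le(n_Q/N_Q^*)^4=\lambda_Q^{4/5}$. Thus, by (4),

$$\sum_QEZ_Q\le Cc\sum_k2^{-k}\min(2^{2k},2^{4k/5})\le Cc.$$

We turn to the error. For fixed $N$, at every point of $Q$,

$$E\widehat\Delta_Q(N)^2\le2o_Q^2,\qquad E(\widehat\Delta_Q(N)-\Delta_Q)^2\le4o_Q/N. \tag{5}$$

The first inequality follows from $X^2I(X\ge2)\le2X(X-1)$, and it implies the second if $No_Q\le1$. If $No_Q>1$, note that $\widehat\Delta_Q(N)$ is within $1/N$ of the sample mean, which gives the bound $2o_Q/N+2/N^2\le 4o_Q/N$.

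If $M_R=N$, then (3) fails for $R$ at $2N$. For $N\le N_R^*$, Markov's inequality therefore yields

$$P(M_R=N)\le(1+2No_R)(2N/n_R)^4\le48(N/N_R^*)^4. \tag{6}$$

Put $\phi(\lambda)=\min(1,\lambda^{-2/5})$. We claim that, for $Q\subseteq R$, at every point of $Q$,

$$E|\widehat\Delta_Q(M_R)-\Delta_Q|^q\le C(o_Qo_R)^{q/2}\phi(\lambda_R)^q. \tag{7}$$

Suppose first that $\lambda_R>1$. Split according to the value of $M_R$, and apply Hölder's inequality, (5) and (6). The left-hand side of (7) is at most

$$\sum_{N=1,2,4,\ldots}(4o_Q/N)^{q/2}\min\big(1,48(N/N_R^*)^4\big)^{1-q/2}\le C(o_Q/N_R^*)^{q/2}.$$

Here the terms decay geometrically on both sides of $N_R^*$, because $q\le3/2$ implies $4(1-q/2)>q/2$. Since $1/N_R^*=o_R\lambda_R^{-4/5}$, we obtain (7).

If $\lambda_R\le1$, then $\widehat\Delta_Q(M_R)$ vanishes unless $M_R\le n_R=N_R^*$. The same splitting, with the first inequality in (5), gives $E\widehat\Delta_Q(M_R)^q\le Co_Q^q$. This again implies (7).

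Write $|||F|||=(E\|F\|_q^q)^{1/q}$, and let

$$W_R=\sum_{Q\subseteq R}|\widehat\Delta_Q(M_R)-\Delta_Q|.$$

By (1), the average of $o_Q$ over the cubes $i$ generations below $R$ is at most $d2^{-i}o_R$. By (7) and Jensen's inequality, that generation contributes at most $C2^{-i/2}o_Rh_R^{d/q}\phi(\lambda_R)$ to $|||W_R|||$. Since $d/q=d-1$, summing over $i$ gives $|||W_R|||\le Cs_R\phi(\lambda_R)$.

Each $N_Q$ equals $M_R$ for some $R\supseteq Q$, so $\sum_Q|\widehat\Delta_Q(N_Q)-\Delta_Q|\le\sum_RW_R$. The $W_R$ with $R\in\mathcal C_k$ have disjoint supports. It follows from (2) and (4) that

$$\begin{aligned}|||\widehat\alpha-\alpha|||&\le c^{-1/2}+C\sum_k(c2^{-k})^{1/q}\,\frac{2^k}{c}\,\phi(2^k)\\&=c^{-1/2}+Cc^{-1/d}\sum_k2^{k/d}\min(1,2^{-2k/5}).\end{aligned}$$

The last series converges because $0<1/d<2/5$. □

## 4 SEQUENTIAL SIMULATION FOR ONE AND TWO PARAMETERS

Apart from the exceptional case in Theorem 1, it is enough here to combine bisection with fixed multilevel sample sizes.

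**Proposition 3** *Assume A1–A2. If $d=1$, then $e_p(c)\le Cc^{-1/2}$. If $d=2$ and $p>2$, then $e_p(c)\le Cc^{-1/p}$.*

**Proof** We may assume that $p\ge2$. Put $D_{\ell,j}=\sum_{h_Q=2^{-\ell}}\Delta_{Q,j}$. By (1) applied to $B_j$, a stream cuts at most $d2^{\ell(d-1)}$ cubes of generation $\ell$. Once the earlier generations have been processed, computing $D_{\ell,j}$ therefore takes at most $C2^{\ell(d-1)}$ runs. Also, $\|D_{\ell,j}\|_p^p\le d2^{-\ell}$.

Estimate $\alpha(0)$ from $c$ streams. Given integers $c\ge N_0\ge N_1\ge\cdots$, estimate $ED_{\ell,1}$ by the average over the first $N_\ell$ streams, or by zero if $N_\ell=0$. The Marcinkiewicz–Zygmund inequality bounds the $p$th central absolute moment of an average of $N$ copies of $D$ by $CN^{-p/2}E|D|^p$. By (2), the expected error is thus at most

$$c^{-1/2}+C\sum_{\ell\ge0}2^{-\ell/p}(1+N_\ell)^{-1/2},$$

while the cost is at most $2c+C\sum_\ell N_\ell2^{\ell(d-1)}$.

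For $d=1$, take $N_\ell=\lfloor c2^{-\ell/p}\rfloor$. For $d=2$, take $N_\ell=\lfloor(c2^{-\ell})^\gamma\rfloor$ with $2/p<\gamma<1$. Summing the geometric series gives cost $Cc$ and the stated errors. □

When $d=2$ and $p=2$, all levels contribute comparably. To find the right power of the logarithm, we use the fact that a Lipschitz curve cannot bend much at most scales.

Introduce the coordinates

$$x=(1+\theta_1-\theta_2)/2,\qquad y=(\theta_1+\theta_2)/2. \tag{8}$$

Then $\theta\preccurlyeq\theta'$ if and only if $y'-y\ge|x'-x|$. The image of $\Theta$ lies in $[0,1]^2$ and contains $[1/4,3/4]^2$, and $d\theta=2\,dx\,dy$.

**Proposition 4** *Assume A1–A2. If $d=2$, then $e_2(c)\le Cc^{-1/2}(\log c)^{3/4}$.*

**Proof** Extend a binary stream $B$ to the strip $0\le y\le1$ by truncating $\theta_1$ and $\theta_2$ to $[0,1]$. Set $B=0$ for $y<0$ and $B=1$ for $y>1$. The extension is monotone, so

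$$g(x)=\inf\{y:B(x,y)=1\}$$

is 1-Lipschitz with values in $[0,1]$, and $B=I(y\ge g(x))$ off the graph of $g$. Starting from a guess $y_0$ and moving in steps of size $\delta$ until $B(x,\cdot)$ changes, we locate $g(x)$ to within $\delta$ in at most $2+|g(x)-y_0|/\delta$ runs.

Let $L$ be the largest integer with $L2^L\le c$. Put $a=L^{-1/2}$ and $\widehat g_{-1}=0$. At stage $\ell=0,\ldots,L$, perform the above search at every multiple $x$ of $2^{-\ell}$ in $[0,1]$, with guess $\widehat g_{\ell-1}(x)$ and step $a2^{-\ell}$. Let $\widehat g_\ell$ be the linear interpolant of the results. If $g_\ell$ is the linear interpolant of $g$ at the same nodes, then $|\widehat g_\ell-g_\ell|\le a2^{-\ell}$.

For $\ell\ge1$, put $a_\ell=\int_0^1|g_\ell'-g_{\ell-1}'|\,dx$. The $g_\ell'$ are the dyadic averages of $g'$. Their increments are therefore orthogonal, with squared $L_2$ norms summing to at most one. By the Cauchy–Schwarz inequality,

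$$\sum_{\ell=1}^La_\ell\le\sqrt L. \tag{9}$$

The function $|g_\ell-g_{\ell-1}|$ consists of tents whose heights sum to $a_\ell/2$. Hence stage $\ell\ge1$ takes at most $C2^\ell(1+a_\ell/a)$ runs, while stage 0 takes at most $6/a$. Furthermore, the functions $F_\ell=I(y\ge\widehat g_\ell(x))$ on $\Theta$ satisfy

$$\|F_\ell-F_{\ell-1}\|_2^2\le C2^{-\ell}(a+a_\ell)\quad(\ell\ge1),\qquad\|F_L-B\|_2^2\le C2^{-L}.$$

Put $F_{-1}=0$. For each $\ell\le L$, average $F_\ell-F_{\ell-1}$ over $2^{L-\ell}$ fresh streams, and let $\widehat\alpha$ be the sum of these independent averages. Stage $\ell$ is performed for fewer than $2^{L-\ell+1}$ streams. By (9), the expected cost is at most

$$C2^L\Big(1/a+\sum_{\ell=1}^L(1+Ea_\ell/a)\Big)\le CL2^L\le Cc.$$

Adding the variances and the squared bias gives

$$E\|\widehat\alpha-\alpha\|_2^2\le C2^{-L}\Big(1+\sum_{\ell=1}^L(a+Ea_\ell)\Big)\le C\sqrt L\,2^{-L}\le C\frac{(\log c)^{3/2}}c.\qquad□$$

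This completes the upper bounds in Theorem 1. They extend to unbounded outputs such as waiting times.

**Corollary 1** *Fix $\zeta>2$. Theorem 1 remains true, with constants also depending on $\zeta$, if A2 is replaced by $E\sup_\theta|Y(\theta,\omega)|^\zeta\le1$.*

**Proof** The class of models has grown, so only the upper bound is at issue. By A1, two runs reveal $Y^*=\sup_\theta|Y(\theta,\omega)|$. Assign a stream to class $k$ if $k$ is the least non-negative integer with $Y^*\le2^k$. Class $k$ has probability $\pi_k\le2^{-(k-1)\zeta}$, and $\alpha=\sum_k\pi_k\alpha_k$, where $\alpha_k$ is the conditional response surface.

Take $0<\gamma<\zeta-2$ and $n_k=\lfloor c2^{-k\gamma}\rfloor$. Classify $n_k$ fresh streams, and let $M_k$ be the number falling in class $k$. Each of our procedures uses at most $M$ streams when its budget parameter is $M$. After rescaling and truncation, these $M_k$ streams therefore give an estimator $\widehat\alpha_k$, bounded in absolute value by $2^k$, at conditional expected cost $CM_k$. Since $\sqrt c\,r(c)$ is non-decreasing, its conditional expected error is at most $C2^kr(c)\sqrt{c/(M_k+1)}$. (For bounded $M_k$, take $\widehat\alpha_k=0$.)

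We have $E|M_k/n_k-\pi_k|\le\sqrt{\pi_k/n_k}$ and $E(M_k+1)^{-1}\le1/(n_k\pi_k)$. It follows that

$$E\|(M_k/n_k)\widehat\alpha_k-\pi_k\alpha_k\|_p\le C2^{k(1+\gamma/2)}\sqrt{\pi_k}\;r(c).$$

When $n_k=0$, the estimate zero satisfies the same bound. These errors sum to at most $Cr(c)$, and the costs sum to at most $Cc$. □

## 5 LOWER BOUNDS

We use the following form of Assouad's argument; see Tsybakov (2009). Consider models indexed by $t\in\{-1,1\}^K$, with response surfaces $\alpha_t$. Let $t^k$ be $t$ with its $k$th sign reversed. For a given procedure, let $P_t$ be the joint law of its randomization and observations, and let $\mathrm{KL}$ denote relative entropy.

**Lemma 2** *Let $A_1,\ldots,A_K\subset\Theta$ be disjoint sets of equal volume, with total volume $v$. Suppose that, for all $t$, $|\alpha_t-\alpha_{t^k}|\ge\delta$ on $A_k$ for each $k$, and*

$$\sum_k\mathrm{KL}(P_t,P_{t^k})\le K/2. \tag{10}$$

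*Then $\max_tE_t\|\widehat\alpha-\alpha_t\|_p\ge\delta v^{1/p}/4$.*

**Proof** The expected $L_1(A_k)$ errors under $t$ and $t^k$ sum to at least $(\delta v/K)(1-\mathrm{TV}(P_t,P_{t^k}))$, where TV is total variation distance. By the inequalities of Pinsker and Jensen, the average of these distances over $k$ is at most $1/2$. Summing over $k$ and averaging over $t$ gives an expected $L_1(\cup A_k)$ error of at least $\delta v/4$. Now apply Hölder's inequality. □

**Proof of Proposition 1 and of the bound $e_p(c)\ge c^{-1/\max(2,d,p(d-1))}/C$** First let each stream be constant in $\theta$, with a Bernoulli value of mean $1/2\pm c^{-1/2}/8$. Each stream used contributes at most $1/(2c)$ to the relative entropy. Lemma 2 with $K=1$ gives $e_p(c)\ge c^{-1/2}/C$.

Next, partition $\Theta$ into $n^d$ equal cubes indexed by $\{0,\ldots,n-1\}^d$, and group them into layers by the sum of their indices. Select $J$ layers, containing the cubes $A_1,\ldots,A_K$. A stream is identically zero with probability $1/3$, and identically one with probability $1/3$. Otherwise it picks one of the $J$ layers uniformly. It is then zero on all lower layers and one on all higher layers, and takes independent Bernoulli values of mean $1/2+t_k/4$ on the cubes $A_k$ of its own layer.

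These models satisfy A1–A2, and reversing $t_k$ changes $\alpha_t$ by $1/(6J)$ on $A_k$ and nowhere else. Condition on the types and layers of all streams, which can only increase relative entropy. By the chain rule, the left-hand side of (10) is then at most the expected number of runs that fall in their own stream's layer. This is at most $c$ in general, and at most $c/J$ for a batch procedure.

If each stream is used only once, we do not condition. Each output is Bernoulli with mean in $[1/3,2/3]$, and a run in $A_k$ contributes at most $(6J)^{-2}/(2/9)\le J^{-2}$ to the $k$th term alone.

Thus (10) holds if $K\ge2cJ^{-\kappa}$, where $\kappa=0,1,2$ in the three cases. Select all the layers, so that $K=n^d$ and $n\le J\le dn$, and take $n=\lceil(2c)^{1/(d+\kappa)}\rceil$. Lemma 2 gives the lower bound $c^{-1/(d+\kappa)}/C$.

For $d\ge2$, we may instead select only the largest layer, so that $J=1$ and $K\ge n^{d-1}/d$. With $n=\lceil(2dc)^{1/(d-1)}\rceil$, Lemma 2 gives $e_p(c)\ge c^{-1/(p(d-1))}/C$.

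Finally, suppose that $N$ streams are run at the same $m$ fixed points, with $Nm\le c$. The constant streams give an $L_1$ error of at least $N^{-1/2}/C$. In the model with all layers, take $n=\lceil(2m)^{1/d}\rceil$ and vary only the signs of cubes containing no design point. The relative entropies vanish, giving an error of at least $m^{-1/d}/C$. The larger of these two bounds is at least $c^{-1/(d+2)}/C$. □

It remains to show that the logarithm in the plane is necessary. We use curves whose slopes change by about $L^{-1/2}$ on each of $L$ scales. Such curves occur in the lower bound of Shor (1986) for planar matching, where the exponent $3/4$ also appears. Bounding the information in a few bits through a sub-Gaussian score is an idea used by Barnes, Han, and Özgür (2020).

**Proposition 5** *Assume A1–A2. If $d=2$, then $e_1(c)\ge c^{-1/2}(\log c)^{3/4}/C$.*

**Proof** Put $L=\lfloor(\log_2c)/12\rfloor$ and $a=L^{-1/2}/4$. In view of the bound $c^{-1/2}/C$, we may assume that $L\ge64$. We use the coordinates (8) and write $S=[1/4,3/4]^2$.

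*Step 1: a reference model.* Let $V$ be uniform on $[-1,2]$. For every dyadic interval $J\subset[0,1)$ of length $2^{-\ell}$, $0\le\ell<L$, let $\xi_J$ be an independent fair sign, and let $\Lambda_J(x)$ be the distance from $x$ to the complement of $J$ in the real line. Define $g_0=V$ and

$$g_{\ell+1}=g_\ell-a\sum_{|J|=2^{-\ell}}\chi_J\xi_J\Lambda_J,$$

where $\chi_J$ indicates that the constant slope of $g_\ell$ on $J$ lies in $[-1/2,1/2]$.

All slopes are at most $1/2+a<1$ in absolute value. Hence $B(x,y)=I(y\ge g_L(x))$ is monotone. The slope at a given point is a martingale in $\ell$ with second moment at most $La^2=1/16$, so $P(\chi_J=1)\ge3/4$. Let $\mu$ be the law of $\omega=(V,\xi)$. Below, $E$ refers to $\mu$.

*Step 2: perturbations that move the response surface.* Let $J_\ell(x)$ be the dyadic interval of length $2^{-\ell}$ containing $x$. For $z=(x,y)\in S$, put

$$H(z)=\sum_{\ell<L}\xi_{J_\ell(x)}\,\frac{2^\ell}a\,I\big(|y-g_\ell(x)|\le a2^{-\ell}\big).$$

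Then $EH(z)=0$ and $|H|\le2^L/a$. We compute $b(z)=E[H(z)B(z)]$.

Given all the signs, $y-g_\ell(x)$ has density $1/3$ on $[-a2^{-\ell},a2^{-\ell}]$. The difference $g_L(x)-g_\ell(x)$ depends only on the signs and lies in this interval. With $J=J_\ell(x)$, the $\ell$th term of $b(z)$ is therefore

$$\frac{2^\ell}{3a}E\big[\xi_J\big(a2^{-\ell}-g_L(x)+g_\ell(x)\big)\big]=\tfrac13\,2^\ell\Lambda_J(x)P(\chi_J=1).$$

The function $2^\ell\Lambda_{J_\ell(x)}(x)$ lies in $[0,1/2]$, and its average over $[1/4,3/4]$ is at least $1/4$. So $0\le b\le L/6$, and the average of $b$ over $S$ is at least $L/16$.

Partition $S$ into $16^L$ equal squares. Let $A_1,\ldots,A_K$ be those on which the average of $b$ is at least $L/32$. Then $K\ge(3/16)16^L$. Let $H_k$ be the average of $H$ over $A_k$.

If $z$ and $z'$ lie in the same square, integrating over $V$ gives $P(B(z)\ne B(z'))\le4^{-L}/3$. Hence $|E[H(z')B(z)]-b(z')|\le2^{-L}/(3a)\le1$. Averaging over $z'$ yields

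$$E[H_kB(z)]\ge L/32-1\ge L/64,\qquad z\in A_k. \tag{11}$$

*Step 3: the information carried by an event.* For $f\in L_2(S)$, extended by zero, write $\langle H,f\rangle=\sum_J\xi_Jf_J$, where, for $|J|=2^{-\ell}$,

$$f_J=\frac{2^\ell}a\int_J\int_{|y-g_\ell(x)|\le a2^{-\ell}}f(x,y)\,dy\,dx.$$

Let $\psi_{\ell,x}$ be the indicator of the inner interval, normalized in $L_2(dy)$. By the Cauchy–Schwarz inequality,

$$f_J^2\le\frac2a\int_J\langle\psi_{\ell,x},f(x,\cdot)\rangle^2\,dx.$$

For fixed $x$, we have $0\le\langle\psi_{\ell,x},\psi_{i,x}\rangle\le2^{-|\ell-i|/2}$. This Gram matrix has row sums, and hence norm, less than 6. Thus $\sum_Jf_J^2\le12\|f\|^2/a$ for every $\omega$.

Each $f_J$ is determined by $V$ and the signs of earlier generations. Successive conditioning gives $E\exp(\sum_J(\xi_Jf_J-f_J^2/2))\le1$, so

$$E\exp\langle H,f\rangle\le\exp(6\|f\|^2/a).$$

For an event $G$ of positive probability, Jensen's inequality shows that the left-hand side is at least $\mu(G)\exp\langle E[H\mid G],f\rangle$. Taking $f=(a/12)E[H\mid G]$ gives $\|E[H\mid G]\|^2\le(24/a)\log(1/\mu(G))$. Each $A_k$ has area at least $1/(CK)$, and so

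$$\sum_k\big(E[H_k\mid G]\big)^2\le\frac{CK}a\log\frac1{\mu(G)}. \tag{12}$$

*Step 4: the family of models.* Put $\eta=\eta_0\sqrt{a/c}$, where $\eta_0\le1$ is a small constant. Keep the output $B$, but give the stream the law

$$d\mu_t=\Big(1+\eta\sum_kt_kH_k\Big)d\mu.$$

Since $\sqrt c\ge64^L$, we have $\eta K2^L/a\le1/2$, so the density lies in $[1/2,3/2]$. In particular,

$$\mu(G)\ge\max\big(2\mu_t(G)-1,\ 2\mu_t(G)/3\big)\ge\mu_t(G)^3. \tag{13}$$

By (11), $|\alpha_t-\alpha_{t^k}|\ge\eta L/32$ on $A_k$.

To verify (10), condition on the procedure's own randomization. Its outputs then form a binary string $T$, whose possible values are prefix-free. Let $G_j=G_j(T)$ be the set of $\omega$ consistent with the outputs seen from stream $j$. For an unused stream, this is the whole space. A string occurs exactly when $\omega_j\in G_j$ for all $j$, so its probability is $\prod_j\mu_t(G_j)$.

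Put $\rho_{jk}=\mu_{t^k}(G_j)/\mu_t(G_j)\in[1/3,3]$. This is the conditional expectation under $t$ of $(d\mu_{t^k}/d\mu_t)(\omega_j)$ given $T$, so $E_t\rho_{jk}=1$. Also, $|\rho_{jk}-1|\le4\eta|E[H_k\mid G_j]|$. Since $-\log\rho\le-(\rho-1)+3(\rho-1)^2$ for $\rho\ge1/3$,

$$\mathrm{KL}(P_t,P_{t^k})=-E_t\sum_j\log\rho_{jk}\le48\eta^2E_t\sum_j\big(E[H_k\mid G_j]\big)^2.$$

Sums and expectations may be interchanged because the expected number of streams used is finite. By (12) and (13),

$$\sum_k\mathrm{KL}(P_t,P_{t^k})\le\frac{CK\eta^2}a\,E_t\sum_j\log\frac1{\mu_t(G_j)}.$$

The last expectation is the entropy of $T$, which by Kraft's inequality is at most its expected length. After averaging over the randomization, the right-hand side is at most $CK\eta^2c/a=CK\eta_0^2$. Thus (10) holds for small $\eta_0$. Lemma 2 gives $e_1(c)\ge\eta L/C$, which is of order $L^{3/4}c^{-1/2}$. □

Since $e_1\le e_p\le e_2$ for $1\le p\le2$, the proof of Theorem 1 is complete.

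## 6 RESPONSE SURFACES ON FINITELY MANY POINTS

Now let $\Theta$ be any set of $m\ge1$ points in $R^d$, as in Lim and Glynn (2006), and require accuracy at each point. Let $c(\epsilon)$ be the infimum of the budgets with which one can guarantee

$$\max_{\theta\in\Theta}E\big(\widehat\alpha(\theta)-\alpha(\theta)\big)^2\le\epsilon^2$$

for every model. Let $w$ be the *width* of $\Theta$, that is, the largest number of mutually incomparable points. Let $u$ be the number of upper sets of $\Theta$, including the empty set. All constants in this section are absolute.

**Theorem 2** *Assume A1–A2. For every finite $\Theta$ and $0<\epsilon\le1/100$,*

$$c(\epsilon)\asymp\frac w{\epsilon^2}+\frac{\log u}\epsilon.$$

By Dilworth (1950), $\Theta$ can be partitioned into $w$ chains, so $\log u\le w\log(1+m/w)$. The first term therefore determines the order once $\epsilon\le1/\log(1+m/w)$. At such accuracies, $m$ points on a line cost a constant multiple of one point.

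The proof uses the theorem of Linial and Saks (1985): every non-empty finite partially ordered set has an element that belongs to a fraction between $\delta_0$ and $1-\delta_0$ of its upper sets, where $\delta_0=(3-\log_25)/4>1/6$. Once membership of that element is specified, the consistent upper sets correspond to the upper sets of the elements still undecided. The theorem can thus be applied repeatedly. The information argument in the last part of the proof is of the kind used by Feldman and Xiao (2015).

**Proof** *Upper bound.* By the theorem of Linial and Saks, a binary stream can be determined on all of $\Theta$ with $C\log u$ runs. Let $L=\lceil\log_2(1/\epsilon)\rceil$, and determine $2^L$ pilot streams in this way. This costs at most $C\epsilon^{-1}\log u$.

Consider one of the $w$ chains, say $\theta_1\prec\cdots\prec\theta_n$. On it, a binary stream has the form $B(\theta_i)=I(T\le i)$ with $T\in\{1,\ldots,n+1\}$. Let $T_1,\ldots,T_{2^L}$ be the thresholds of the pilot streams. Let $k_\ell(i)$ be the largest of $0,T_1,\ldots,T_{2^\ell}$ that is at most $i$, and put $k_{-1}(i)=0$. For fresh thresholds $T$ and $T'$, exchangeability gives

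$$P\big(k_\ell(i)<T\le i\big)\le\frac1{2^\ell+1},\qquad P\big(k_L(i)<T,T'\le i\big)\le\binom{2^L+2}2^{-1}. \tag{14}$$

Indeed, among the thresholds not exceeding $i$, at most one, and at most one pair, can lie strictly above all the others.

For $0\le\ell\le L$, average $I(k_{\ell-1}(i)<T\le k_\ell(i))$ over $N_\ell=\lceil\epsilon^{-2}2^{-\ell/2}\rceil$ fresh streams. Let $\widehat\alpha(\theta_i)$ be the sum of these averages. Bisection among $T_1,\ldots,T_{2^\ell}$ determines the level $\ell$ indicators for all $i$ in at most $\ell+1$ runs. The chain thus costs at most $\sum_\ell(\ell+1)N_\ell\le C\epsilon^{-2}$.

Given the pilot streams, the absolute bias is the conditional probability that $k_L(i)<T\le i$. By (14), its mean square is at most $2\epsilon^2$, and the expected conditional variance is at most $\sum_\ell2^{1-\ell}/N_\ell\le C\epsilon^2$. Rescaling $\epsilon$ gives the upper bound.

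*The lower bound $w\epsilon^{-2}$.* Take $w$ mutually incomparable points, and let a stream have independent Bernoulli values of mean $1/2$ at them. Let it be one at all points strictly above one of them, and zero at all remaining points. This model satisfies A1–A2.

Under a procedure with budget $c$, one of the $w$ points receives at most $c/w$ runs on average. Raise its mean by $8\epsilon$. The relative entropy between the resulting laws of the data is at most $C\epsilon^2c/w$. If the procedure has the required accuracy, Chebyshev's inequality shows that it distinguishes the two models with error probabilities at most $1/16$. Pinsker's inequality gives

$$c\ge w\epsilon^{-2}/C. \tag{15}$$

*The lower bound $\epsilon^{-1}\log u$.* Let $k=\lfloor1/(8\epsilon)\rfloor$, and let $v$ be the number of non-decreasing maps $f:\Theta\to\{0,\ldots,k\}$. These maps correspond to the upper sets $\{(\theta,i):f(\theta)\ge i\}$ of $\Theta\times\{1,\ldots,k\}$, with the order on the second factor reversed.

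Repeated use of the theorem of Linial and Saks produces a complete binary tree of depth $D=\lfloor\log_6v\rfloor$ whose internal nodes carry questions "is $f(\theta)\ge i$?". For every sequence of answers $\sigma\in\{0,1\}^D$, some map $f_\sigma$ is consistent with those answers.

Choose $\sigma$ uniformly, and use the model $Y(\theta,\omega)=I(f_\sigma(\theta)/k\ge\omega)$ with $\omega$ uniform on $(0,1)$. For every $\theta$ and $\sigma$, rounding $k\widehat\alpha(\theta)$ recovers $f_\sigma(\theta)$ except with probability at most $4k^2\epsilon^2\le1/16$. Each $\sigma_j$ can therefore be predicted from the data and $\sigma_1,\ldots,\sigma_{j-1}$ with error probability at most $1/16$.

By Fano's inequality and the chain rule, the data carry at least $D/2$ bits of information about $\sigma$. Given the procedure's randomization, they form a prefix-free binary string, so they carry at most $c$ bits. Hence $\log v\le C(c+1)$.

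Finally, a $k$-tuple of upper sets determines the map $f$ obtained by adding their indicators. In turn, $f$ determines their traces on each chain up to a permutation. Thus $u^k\le v(k!)^w$, and

$$k\log u\le\log v+wk\log k\le C(c+1)+w\epsilon^{-2}\le Cc,$$

where the last step uses (15). □
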